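\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bn}{\bar{\nu}_N}

\title{A martingale central limit theorem for non-linear functionals of empirical measures, with the sharp H\"older threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_N$ be the empirical measure of an adapted sequence and $\bn$ the average of its one-step conditional laws. Assume that the mean information between an observation and its past is bounded, and that the marginal laws and the conditional covariances converge on average. We prove that $\sqrt N(U(\mu_N)-U(\bn))$ is asymptotically Gaussian when $U$ has two bounded linear functional derivatives, the second being Dini continuous in total variation. No independence, Markov, mixing or Donsker condition is needed. If $U$ only has a bounded $\alpha$-H\"older first derivative, the conclusion can fail for every $\alpha\le 1$. For $\alpha<1$ the worst-case order of $U(\mu_N)-U(\bn)$ is exactly $N^{-\alpha(1+\alpha)/(1+3\alpha)}$.
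\end{abstract}

\section*{Introduction}

This paper concerns the asymptotic behaviour of
\begin{equation}\label{purpose}
\sqrt N\left(U\Big(\frac1N\sum_{i=1}^N\delta_{X_i}\Big)-U\Big(\frac1N\sum_{i=1}^N\nu_i\Big)\right),
\end{equation}
where $U$ is a function of a probability measure and $\nu_i$ is the \emph{conditional} law of $X_i$ given the past. For linear $U$ this is a normalized martingale. The martingale central limit theorem then treats independent variables, Markov chains and adaptively collected data by a single argument. We ask for which non-linear $U$ such a theorem exists.

For i.i.d.\ variables the problem goes back to von Mises \cite{vM}. Boos and Serfling \cite{BS} and Dudley \cite{Du} control the remainder of his expansion through differentiability of $U$ for a norm in which the empirical process is tight. That approach extends to martingales, under entropy conditions on the function class which defines the norm \cite{Le,Ni}; see \cite{BFZ} for a recent use in response-adaptive trials. Inference on particular families of functionals after an adaptive experiment is studied in \cite{Sh,Lei}.

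Jourdain and Tse \cite{JT} dispense with the function class. Their main assumption is that the linear functional derivative of $U$ is $\alpha$-H\"older in (weighted) total variation, with $\alpha>\frac12$. Flenghi and Jourdain \cite{FJ} showed that the same exponent works for independent non-equidistributed variables and, by a separate argument based on the Poisson equation, for geometrically ergodic Markov chains. In the independent case they replace $\nu_1,\nu_2,\dots$ successively by $\delta_{X_1},\delta_{X_2},\dots$. The $i$-th step is nearly a martingale increment because $\nu_{i+1},\dots,\nu_N$ are known in advance. This is no longer true when the conditional laws react to the observations.

We show that the obstruction is real and determine the H\"older regularity that overcomes it. Throughout, the derivatives of $U$ are bounded. The dependence is limited only through the mean information $H_N$ between $X_i$ and its past. This quantity vanishes for independent variables, and it is bounded as soon as the $\nu_i$ have uniformly bounded densities with respect to some probability measure.
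\begin{itemize}
\item Suppose that $U$ has a Dini continuous second derivative and $H_N$ is bounded. Then \eqref{purpose} is bounded in $L^1$ (Theorem \ref{rate}). If moreover the marginal laws converge setwise on average and $\frac1N\sum_i\nu_i\otimes\nu_i$ converges in probability to a deterministic limit, then \eqref{purpose} is asymptotically Gaussian, with the variance formula of \cite{FJ} (Theorem \ref{clt}).
\item With an $\alpha$-H\"older first derivative, the central limit theorem can fail for each $\alpha\le1$, even if all conditional densities lie in $[1-\epsilon,1+\epsilon]$ (Theorem \ref{sharp}). Thus H\"older smoothness above $3/2$ is enough under independence, whereas smoothness above $2$ is needed under adaptivity.
\item For $\alpha<1$ and bounded $H_N$, the difference $U(\mu_N)-U(\bn)$ of the two values in \eqref{purpose} is $O(N^{-\alpha(1+\alpha)/(1+3\alpha)})$ in $L^1$. A single functional and a single sequence attain this order along a subsequence.
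\end{itemize}
We know of no earlier central limit theorem in this generality, even for a $V$-statistic of order two with a bounded measurable kernel.

The proof runs the interpolation of \cite{FJ} in the opposite direction: the past is replaced by its conditional laws and the future is left as observed. We expand $U$ into polynomials. A polynomial of degree $k$ sees the future through $k$ randomly chosen observations only, and these carry a total information of order $k$ about all the innovations together.

Several ingredients have antecedents. Bounding a selection bias by mutual information is an idea of \cite{RZ}, applied to individual observations in \cite{BZV}. Conditioning on a few random coordinates recalls the pinning lemma \cite{Mo,RT}. Dyadic expansions into polynomials are the classical tool for inverse theorems of approximation theory \cite{BL}, and sums of disjoint bumps appear in the lower bounds of \cite{INK}. Laws of large numbers for sequences with bounded entropy cost are central in \cite{DE}, and bounded conditional densities define the smoothed adversaries of \cite{HRS}.

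Section 1 recalls the necessary notions, states the three theorems and gives examples. Section 2 contains the proofs.

\section{Main Results}
\subsection{Adapted Sequences}

Let $E$ be a Polish space and $\mathcal P$ the set of its probability measures. We write $\|\tau\|=|\tau|(E)$, $d_{TV}(m,m')=\frac12\|m-m'\|$ and $\osc f=\sup f-\inf f$.

For each $N$, let $X_1,\dots,X_N$ be $E$-valued and adapted to a filtration $(\F_i)_{0\le i\le N}$. The variables and the filtration may depend on $N$. Let $\nu_i$ be the conditional law of $X_i$ given $\F_{i-1}$ and $\lambda_i$ its unconditional law. Set
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad \bn=\frac1N\sum_{i=1}^N\nu_i,\qquad \bar\lambda_N=\frac1N\sum_{i=1}^N\lambda_i .
\]
Orthogonality of martingale increments gives, for bounded measurable $f$,
\begin{equation}\label{lin}
N\,\E\big[(\mu_N(f)-\bn(f))^2\big]\le \bar\lambda_N(f^2)\wedge(\osc f)^2 .
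\end{equation}
We also recall the linear theorem \cite[Corollary 3.1 and the following remarks]{HH}. If $\frac1N\sum_i(\nu_i(f^2)-\nu_i(f)^2)$ converges in probability to a constant $\sigma^2$, then $\sqrt N(\mu_N-\bn)(f)\overset{d}{\Longrightarrow}\mathcal N(0,\sigma^2)$.

\subsubsection{The information rate and the linear functional derivative}

Denote relative entropy by $\KL$ and put
\[
d_i=\E\,\KL(\nu_i\|\lambda_i),\qquad H_N=\frac1N\sum_{i=1}^Nd_i .
\]
The number $d_i$ is the mutual information between $X_i$ and $\F_{i-1}$. It is at most $\E\,\KL(\nu_i\|\rho)$ for every $\rho\in\mathcal P$. We use freely the chain rule, the convexity and the variational formula for $\KL$ \cite{DE}, as well as Pinsker's inequality.

\begin{definition}
A measurable $U:\mathcal P\to\mathbb R$ has linear functional derivative $U'=\frac{\delta U}{\delta m}$ if $U':\mathcal P\times E\to\mathbb R$ is bounded and measurable, and for all $m,m'\in\mathcal P$,
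\[
U(m')-U(m)=\int_0^1\!\!\int_E U'(m+u(m'-m),x)\,(m'-m)(dx)\,du .
\]
For $\alpha\in(0,1]$, we write $U\in C^{1,\alpha}$ if $\sup_x|U'(m,x)-U'(m',x)|\le C\|m-m'\|^\alpha$.

Let $\omega:\mathbb R_+\to\mathbb R_+$ be concave, non-decreasing and not identically zero, with
\[
\int_0^1\frac{\omega(t)}{t}\,dt<\infty .
\]
We write $U\in C^{2,\omega}$ if each $U'(\cdot,x)$ has a linear functional derivative $U''(m,x,y)$ which is bounded and measurable in $(m,x,y)$ and satisfies
\[
\sup_{x,y}|U''(m,x,y)-U''(m',x,y)|\le\omega(\|m-m'\|).
\]
\end{definition}

The condition defining $C^{1,\alpha}$ is hypothesis \textbf{RU5} of \cite{FJ} for $\ell=0$, imposed on all of $\mathcal P$. We have $C^{2,\omega}\subset C^{1,1}$, and the moduli $\omega(t)=Ct^\beta$ with $\beta\in(0,1]$ are allowed. No continuity in the space variables is required. For instance, any smooth function of finitely many $V$-statistics with bounded measurable kernels belongs to $C^{2,\omega}$. We abbreviate $U'(m,\cdot)$ to $U'(m)$.

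\subsubsection{Statement of the theorems}

The first result is non-asymptotic and involves the sequence only through $H_N$. Set
\[
\gamma(\alpha)=\frac{\alpha(1+\alpha)}{1+3\alpha}.
\]

\begin{teo}[Quantitative LLN for adapted sequences]\label{rate}
Assume that $H_N<\infty$ and let $n=N/(1+H_N)$. Then
\[
\E|U(\mu_N)-U(\bn)|\le
\begin{cases}
C\,n^{-\gamma(\alpha)}&\text{if }U\in C^{1,\alpha},\ 0<\alpha<1,\\
C\,n^{-1/2}\log(2+n)&\text{if }U\in C^{1,1},\\
C\,n^{-1/2}&\text{if }U\in C^{2,\omega},
\end{cases}
\]
where $C$ depends only on $\alpha$ or $\omega$ and on the bounds in the definition of the class.
\end{teo}

For the limit theorem we make the following hypotheses on the dependence (\textbf D). Here $\mu\in\mathcal P$, and $\eta$ is a probability measure on $E^2$ whose two marginals equal $\mu$.
\begin{itemize}
\item[\textbf{D1}] $H:=\sup_NH_N<\infty$.
\item[\textbf{D2}] $\bar\lambda_N(B)\to\mu(B)$ for every Borel set $B$.
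\item[\textbf{D3}] $\frac1N\sum_{i=1}^N\nu_i(f)\nu_i(g)\to\eta(f\otimes g)$ in probability, for all bounded continuous $f$ and $g$.
\end{itemize}

\begin{teo}[CLT for adapted sequences]\label{clt}
Assume \textbf{D1--D3}. Let $U\in C^{2,\omega}$ and $\phi=\frac{\delta U}{\delta m}(\mu,\cdot)$. Then
\begin{equation}\label{linearization}
\sqrt N\ \E\Big|U(\mu_N)-U(\bn)-\frac1N\sum_{i=1}^N\big(\phi(X_i)-\nu_i(\phi)\big)\Big|\underset{N\to\infty}{\longrightarrow}0
\end{equation}
and
\[
\sqrt N\big(U(\mu_N)-U(\bn)\big)\overset{d}{\Longrightarrow}\mathcal N\left(0,\int_E\phi^2\,d\mu-\int_{E^2}\phi(x)\phi(y)\,\eta(dx,dy)\right).
\]
\end{teo}

\begin{remark}
For the convergence in distribution, it suffices that $U$ be $C^{2,\omega}$ on a convex weak neighbourhood of $\mu$. Indeed, multiply $U$ by a smooth function of finitely many integrals $m(f_l)$, with $f_l$ bounded continuous, that equals $1$ near $\mu$ and is supported strictly inside the neighbourhood. The product is in $C^{2,\omega}$. By \textbf{D3} and \eqref{lin}, it agrees with $U$ at $\mu_N$ and $\bn$ with probability tending to one.
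\end{remark}

\begin{ex}[Adaptive experiments]
Let $X_i=(A_i,Y_i)$. The action $A_i$ is drawn from a law $\pi_i$ that depends arbitrarily on the past, and $Y_i$ is drawn from a fixed kernel $Q(A_i,\cdot)$. Suppose that $\frac1N\sum_i\E\,\KL(\pi_i\|\pi)$ is bounded for some fixed $\pi$. Then \textbf{D1} holds. The measures $\bar\lambda_N$ have uniformly integrable densities with respect to $\pi\otimes Q$, so \textbf{D2} follows from \textbf{D3}. The centering is $U(\bar\pi_N\otimes Q)$, where $\bar\pi_N$ is the average design. It is deterministic whenever $U$ defines a parameter of $Q$ that does not depend on the design.
\end{ex}

\begin{ex}[Stationary sequences and Markov chains]
Let $(X_i)_{i\in\mathbb Z}$ be stationary and ergodic, with $\F_i=\sigma(X_j,j\le i)$. Then \textbf{D2} is immediate, and \textbf{D3} holds with $\eta=\E[\nu_1\otimes\nu_1]$ by the ergodic theorem. So Theorem \ref{clt} applies as soon as $d_1<\infty$, with no mixing assumption.

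If in addition the sequence is a uniformly ergodic Markov chain with kernel $P$, then $V(m)=\sum_{l\ge0}(U(mP^l)-U(\mu))$ belongs to $C^{2,C\omega}$ and solves the non-linear Poisson equation
\[
V(m)-V(mP)=U(m)-U(\mu).
\]
Since $\|\bn-\mu_NP\|\le2/N$, Theorem \ref{clt} applied to $V$ gives the limit $\mathcal N(0,\mu(F^2)-\mu((PF)^2))$ for $\sqrt N(U(\mu_N)-U(\mu))$, with $F=V'(\mu)$. The two variance formulas of \cite{FJ} therefore come from the same martingale theorem.
\end{ex}

\subsection{Optimality of the Hypotheses}

For independent variables and $U\in C^{1,\alpha}$, the interpolation of \cite{FJ} gives $\E|U(\mu_N)-U(\bn)|=O(N^{-(\alpha\wedge1/2)})$. Now $\gamma(\alpha)<\alpha\wedge\frac12$ for $\alpha<1$, and $\gamma(1)=\frac12$. The next theorem shows that this loss cannot be avoided, even for an almost uniform design and responses that are pure noise.

\begin{teo}[Sharpness]\label{sharp}
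Let $\alpha\in(0,1]$, $\epsilon\in(0,1)$, and let $\mu$ be the uniform law on $E=[0,1]\times\{-1,1\}$. There exist $U\in C^{1,\alpha}$, an adapted sequence $X_i=(A_i,Y_i)$ not depending on $N$, integers $N_r\to\infty$ and $b>0$ with the following properties.
\begin{enumerate}
\item Given $\F_{i-1}$, the variable $A_i$ has a density with values in $[1-\epsilon,1+\epsilon]$, and $Y_i$ is a fair sign independent of $A_i$. Hypotheses \textbf{D1--D3} hold with $\eta=\mu\otimes\mu$.
\item $U(\bn)=U(\mu)=0$ for all $N$, and $U'(\mu)=0$. Moreover $\sup_x|U'(m,x)|\to0$ as $m\to\mu$ weakly.
\item $N_r^{\gamma(\alpha)}\,U(\mu_{N_r})$ converges in distribution to $\frac12(\delta_{-b}+\delta_b)$.
\end{enumerate}
\end{teo}

Hence \eqref{purpose} is not tight for $\alpha<1$, and it has a non-Gaussian subsequential limit for $\alpha=1$. For $\alpha>\frac12$ the functional satisfies \textbf{RU1--RU5} of \cite{FJ} with $\ell=0$. For independent variables, these hypotheses and \textbf{D3} are enough for the proof in \cite{FJ} that \eqref{purpose} is asymptotically Gaussian.

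\begin{remark}
Hypothesis \textbf{D1} cannot be dropped, even for a quadratic $U$. Take $E=[0,1]$ and $N=2n$, and let $X_1,\dots,X_n$ be independent and uniform. For $i>n$, form $X_i$ from $n$ fresh binary digits, followed by the interlaced digits of a fresh uniform variable and of $X_1,\dots,X_n$. Every $X_i$ is uniform, every $\nu_i$ is atomless, and \textbf{D3} holds with $\eta=\mu\otimes\mu$. Let $h(x,y)=1$ if $x$ is one of the countably many numbers that can be decoded from $y$ in this way, for some $n$, and $h(x,y)=0$ otherwise. For $U(m)=m^{\otimes2}(h)$ we get $U(\mu_N)\ge\frac14$, whereas $U(\bn)=0$.
\end{remark}

\begin{remark}
Our results do not contain those of \cite{FJ}, which allow derivatives of polynomial growth and Markov chains with $d_i=\infty$. We also leave open the optimal logarithmic factor for $C^{1,1}$ in Theorem \ref{rate}, and whether the Dini condition on $\omega$ can be weakened.
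\end{remark}

\section{Proof of the Results}

For a bounded symmetric measurable $h:E^k\to\mathbb R$, put $P_h(m)=m^{\otimes k}(h)$. Its derivative is $P_h'(m,x)=k\,m^{\otimes(k-1)}(h(x,\cdot))$. We write $h\in\mathcal K_k(L)$ if changing one argument changes $h$ by at most $L/k$. In that case $\osc\,h\le L$ and $\osc\,P_h'(m)\le L$.

\subsection{Expansion into Polynomials}

In this subsection, constants depend only on the quantities listed in Theorem \ref{rate}. For bounded measurable $F:\mathcal P\to\mathbb R$, define
\[
T_kF(m)=\E\,F\Big(\frac1k\sum_{a=1}^k\delta_{Z_a}\Big),\qquad Z_1,\dots,Z_k\text{ i.i.d.\ with law }m.
\]
Let $\Lip(F)$ be the Lipschitz constant of $F$ for $d_{TV}$. If $F$ has a derivative, then $\Lip(F)\le\sup_m\osc\,F'(m)$. The first lemma is the standard bias estimate; compare \cite{CST,JT}.

\begin{lemma}\label{bias}
If $F'$ is $\alpha$-H\"older with constant $A$, then $\|F-T_kF\|_\infty\le4Ak^{-\alpha}$.
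\end{lemma}

\begin{proof}
Let $m_a=\frac1k\sum_{b\le a}\delta_{Z_b}+(1-\frac ak)m$. The increment $F(m_a)-F(m_{a-1})$ differs by at most $\frac2kA(\frac2k)^\alpha$ from the centered variable $\frac1k(\delta_{Z_a}-m)(F'(m_{a-1}))$. Sum over $a$ and take expectations.
\end{proof}

\begin{lemma}\label{lip}
Let $r_k=U-T_kU$. Then
\[
\Lip(r_k)\le Ck^{-\frac{\alpha^2}{1+\alpha}}\ \text{ if }U\in C^{1,\alpha},\qquad
\Lip(r_k)\le Ck^{-1/2}\omega(k^{-1/2})\ \text{ if }U\in C^{2,\omega}.
\]
\end{lemma}

\begin{proof}
In the second case we put $\alpha=1$. Let $G_x(m)=U'(m,x)-m(U'(m))$. We have
\[
(T_kU)'(m,x)-(T_kU)'(m,x')=\E\int_0^1\big(G_x(m^u)-G_{x'}(m^u)\big)du,
\]
where $m^u=\frac1k\big(u\delta_x+(1-u)\delta_{x'}+\sum_{a\ge2}\delta_{Z_a}\big)$. This measure is within $2/k$ of $\frac1k\sum_a\delta_{Z_a}$. Therefore
\begin{equation}\label{commute}
\Lip(r_k)\le2\sup_x\|G_x-T_kG_x\|_\infty+Ck^{-\alpha}.
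\end{equation}
Fix $x$ and, for $t\in(0,1]$, set $F_t(m)=U((1-t)m+t\delta_x)-U(m)$.

If $U\in C^{1,\alpha}$, then $F_t=tG_x+O(t^{1+\alpha})$ uniformly, and $F_t'$ is $\alpha$-H\"older uniformly in $t$ and $x$. Lemma \ref{bias} gives
\[
\|G_x-T_kG_x\|_\infty\le C\big(t^\alpha+k^{-\alpha}/t\big).
\]
Choose $t=k^{-\alpha/(1+\alpha)}$ and use \eqref{commute}.

Now let $U\in C^{2,\omega}$. By concavity, $t\le C\omega(t)$ on $[0,1]$ and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. A second order Taylor expansion in $t$ gives, for $t\le\frac12$,
\[
4F_t-F_{2t}=2tG_x+O(t^2\omega(t)).
\]
Moreover $F_t''(m)=(1-t)^2U''((1-t)m+t\delta_x)-U''(m)$ is bounded by $C\omega(t)$. Hence $F_t'$ is Lipschitz with constant $C\omega(t)$, and Lemma \ref{bias} yields $\|F_t-T_kF_t\|_\infty\le C\omega(t)/k$. Consequently
\[
\|G_x-T_kG_x\|_\infty\le C\Big(t\,\omega(t)+\frac{\omega(t)}{kt}\Big).
\]
Choose $t=\frac12k^{-1/2}$. The last term of \eqref{commute} is absorbed, since $k^{-1}\le Ck^{-1/2}\omega(k^{-1/2})$.
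\end{proof}

\begin{prop}\label{expansion}
If $U\in C^{1,\alpha}$, then $U=\sum_{j\ge0}P_{h_j}$ uniformly on $\mathcal P$, where $h_j\in\mathcal K_{2^j}(L_j)$ and
\[
\osc\,h_j\le C2^{-j\alpha},\qquad L_j\le C2^{-j\alpha^2/(1+\alpha)} .
\]
If $U\in C^{2,\omega}$, one can take $L_j\le C2^{-j/2}\omega(2^{-j/2})$. In all cases $U'(m)-m(U'(m))$ is the uniformly convergent sum of the functions $P'_{h_j}(m)-m(P'_{h_j}(m))$.
\end{prop}

\begin{proof}
We begin with two observations. First, $T_kF=P_h$ for $h(x)=F(\frac1k\sum_a\delta_{x_a})$. This kernel belongs to $\mathcal K_k(\Lip(F))$ and is bounded by $\|F\|_\infty$.

Second, if $h\in\mathcal K_k(L)$, then $T_nP_h=P_{\tilde h}$ for a kernel with
\begin{equation}\label{stable}
\tilde h\in\mathcal K_k(L),\qquad\|\tilde h\|_\infty\le\|h\|_\infty,\qquad\|\tilde h-h\|_\infty\le\frac{k^2}{n}\|h\|_\infty .
\end{equation}
To see this, draw $k$ independent uniform indices from $\{1,\dots,n\}$ and relabel their distinct values by a uniform random injection into $\{1,\dots,k\}$. This defines a random map $\pi$ of $\{1,\dots,k\}$ into itself. Put $\tilde h(x)=\E\,h(x_{\pi(1)},\dots,x_{\pi(k)})$. Then $\tilde h$ is symmetric and $T_nP_h=P_{\tilde h}$. Each label has one preimage on average, so $\tilde h\in\mathcal K_k(L)$. The last bound in \eqref{stable} holds because $\pi$ is a permutation with probability at least $1-k^2/(2n)$.

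The functional $T_1U$ is linear, hence fixed by every $T_n$. Induction on $J$ then gives
\[
U=T_1U+\sum_{j=1}^JT_{2^J}T_{2^{J-1}}\cdots T_{2^j}\,r_{2^{j-1}}+r_{2^J}.
\]
By the two observations, the $j$-th term of the sum has a kernel in $\mathcal K_{2^j}(\Lip(r_{2^{j-1}}))$, bounded by $\|r_{2^{j-1}}\|_\infty\le C2^{-j\alpha}$. By \eqref{stable}, this kernel converges uniformly as $J\to\infty$ to some $h_j$ with the same properties. Set $h_0(x)=U(\delta_x)$ and let $J\to\infty$, using dominated convergence in $j$. Lemma \ref{lip} gives the bounds on $L_j$. Since $\sum_jL_j<\infty$, the series can be differentiated term by term along $m+t(\delta_x-m)$, which proves the last assertion.
\end{proof}

\subsection{Polynomials of an Adapted Sequence}

Assume in this subsection that $H_N<\infty$. The next lemma bounds the total amount by which a few observations and one further bit can change the laws of the other innovations.

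\begin{lemma}\label{info}
Let $S$ be a random sign and $I\subset\{1,\dots,N\}$ a deterministic set. For $i\notin I$, let $\kappa_{i,I}$ be the conditional law of $X_i$ given $\F_{i-1}\vee\sigma(S,(X_j)_{j\in I})$. Then
\[
\sum_{i\notin I}\E\,\KL(\kappa_{i,I}\|\nu_i)\le\log2+\sum_{j\in I}d_j .
\]
\end{lemma}

\begin{proof}
Let $W_i=(S,(X_j)_{j\in I,\,j>i})$. Let $\rho_i$ be the product of the uniform law on $\{-1,1\}$ and of the $\lambda_j$ with $j\in I$, $j>i$. Put
\[
\Phi_i=\E\,\KL\big(\mathcal L(W_i\,|\,\F_i)\,\|\,\rho_i\big),\qquad
\Psi_i=\E\,\KL\big(\mathcal L(W_i\,|\,\F_{i-1},X_i)\,\|\,\rho_i\big).
\]
By convexity, $\Psi_i\le\Phi_i$.

If $i\in I$, then $W_{i-1}$ consists of $X_i$ and $W_i$, and the chain rule gives $\Phi_{i-1}=d_i+\Psi_i$.

If $i\notin I$, then $W_{i-1}=W_i$, and $\Psi_i$ is the sum of $\Phi_{i-1}$ and of the conditional mutual information of $W_i$ and $X_i$ given $\F_{i-1}$. By symmetry, this information equals $\E\,\KL(\kappa_{i,I}\|\nu_i)$.

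In both cases,
\[
\Phi_{i-1}+1_{\{i\notin I\}}\E\,\KL(\kappa_{i,I}\|\nu_i)\le\Phi_i+1_{\{i\in I\}}d_i .
\]
Since $\Phi_N\le\log2$, backward induction shows that all the terms are finite. Sum over $i$ and use $\Phi_0\ge0$.
\end{proof}

\begin{prop}\label{key}
Let $h:E^k\to\mathbb R$ be bounded, symmetric and measurable, and let $\Delta=P_h(\mu_N)-P_h(\bn)$.
\begin{enumerate}
\item If $h\in\mathcal K_k(L)$, then
\begin{equation}\label{key1}
\E|\Delta|\le2L\sqrt{\frac{k(1+H_N)}{N}} .
\end{equation}
\item If $|h|\le1$, then for every $M>0$,
\begin{equation}\label{key2}
\sqrt N\,\E|\Delta|\le2k^{3/2}\sqrt{1+H_N}\left(\frac{kH_N+e^M\bar\lambda_N^{\otimes k}(h^2)}{M}\right)^{1/2}+\frac{2k^3}{\sqrt N}.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{FIRST STEP}\quad We interpolate between $m_0=\mu_N$ and $m_N=\bn$ through
\[
m_i=\frac1N\Big(\sum_{j\le i}\nu_j+\sum_{j>i}\delta_{X_j}\Big).
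\]
For $u\in[0,1]$ we have $um_{i-1}+(1-u)m_i=\frac1N\sum_j\rho^u_{i,j}$, where
\[
\rho^u_{i,j}=\nu_j\ \ (j<i),\qquad\rho^u_{i,i}=u\delta_{X_i}+(1-u)\nu_i,\qquad\rho^u_{i,j}=\delta_{X_j}\ \ (j>i).
\]
For $\mathbf j=(j_1,\dots,j_{k-1})$, define
\[
g^u_{i,\mathbf j}(x)=\int h(x,y_1,\dots,y_{k-1})\prod_{a=1}^{k-1}\rho^u_{i,j_a}(dy_a).
\]
Denote by $\langle\cdot\rangle$ the average over $(i,\mathbf j)\in\{1,\dots,N\}^k$. Summing the increments $P_h(m_{i-1})-P_h(m_i)$ gives the exact identity
\begin{equation}\label{identity}
\Delta=k\left\langle\int_0^1(\delta_{X_i}-\nu_i)(g^u_{i,\mathbf j})\,du\right\rangle .
\end{equation}

Choose the sign $S$ so that $S\Delta=|\Delta|$. Let $I$ be the set of entries of $\mathbf j$, and suppose that $i\notin I$. Then $g=g^u_{i,\mathbf j}$ does not depend on $u$, and it is a random function measurable with respect to $\F_{i-1}\vee\sigma((X_j)_{j\in I})$. Hence
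\begin{equation}\label{cond}
\E\big[S\,(\delta_{X_i}-\nu_i)(g)\big]=\E\big[S\,(\kappa_{i,I}-\nu_i)(g)\big].
\end{equation}
Averaging Lemma \ref{info} over $\mathbf j$, we obtain
\begin{equation}\label{avg}
\big\langle1_{\{i\notin I\}}\E\,\KL(\kappa_{i,I}\|\nu_i)\big\rangle\le\frac{\log2+(k-1)H_N}{N}\le\frac{k(1+H_N)}{N}.
\end{equation}

\textbf{SECOND STEP}\quad Let $h\in\mathcal K_k(L)$, so that $\osc\,g^u_{i,\mathbf j}\le L/k$. The tuples with $i\in I$ form a proportion at most $k/N$ of all tuples, and contribute at most $Lk/N$ to \eqref{identity}. For the others, Pinsker's inequality bounds \eqref{cond} by $\frac Lk(\frac12\E\,\KL(\kappa_{i,I}\|\nu_i))^{1/2}$. Jensen's inequality and \eqref{avg} give
\[
\E|\Delta|\le L\sqrt{\frac{k(1+H_N)}{2N}}+\frac{Lk}{N}.
\]
This implies \eqref{key1} when $k\le N$. When $k>N$, it follows from $|\Delta|\le L$.

\textbf{THIRD STEP}\quad Let $|h|\le1$. The tuples $(i,\mathbf j)$ with a repeated entry contribute at most $2k^3/N$ to \eqref{identity}. For the others we use
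\begin{equation}\label{hell}
|(\kappa-\nu)(g)|^2\le2\,\KL(\kappa\|\nu)\,(\kappa+\nu)(g^2).
\end{equation}
This follows from the Cauchy--Schwarz inequality and $\int(\sqrt{d\kappa}-\sqrt{d\nu})^2\le\KL(\kappa\|\nu)$.

Enlarge the probability space with variables $\tilde X_j$ which, given $\F_N$, are independent with laws $\nu_j$. By Jensen's inequality, each of $\E\,\kappa_{i,I}(g^2)=\E\,g(X_i)^2$ and $\E\,\nu_i(g^2)$ is at most $\E\,h^2(\Xi)$, for a suitable vector $\Xi$ indexed by $I\cup\{i\}$. In both cases $\Xi_j=\tilde X_j$ for $j<i$ and $\Xi_j=X_j$ for $j>i$. The coordinate $\Xi_i$ is $X_i$ in the first case and $\tilde X_i$ in the second.

Given $\F_{j-1}$ and the coordinates of smaller index, $\Xi_j$ has law $\nu_j$. By the chain rule and convexity, the relative entropy of $\Xi$ with respect to $\Lambda=\bigotimes_{j\in I\cup\{i\}}\lambda_j$ is therefore at most $\sum_{j\in I\cup\{i\}}d_j$. The variational formula and the bound $e^{Mv}\le1+e^Mv$ for $v\in[0,1]$ give
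\[
\E\,h^2(\Xi)\le\frac1M\Big(\sum_{j\in I\cup\{i\}}d_j+e^M\Lambda(h^2)\Big).
\]
Summed over the tuples with distinct entries and divided by $N^k$, the right-hand side is at most $(kH_N+e^M\bar\lambda_N^{\otimes k}(h^2))/M$. Insert \eqref{hell} in \eqref{cond}, apply the Cauchy--Schwarz inequality to $\langle\E[\cdot]\rangle$, and use \eqref{avg}. This yields \eqref{key2}.
\end{proof}

\subsection{The Rate and the Central Limit Theorem}

\begin{proof}[Proof of Theorem \ref{rate}]
We may assume $n\ge1$, since $\osc\,U\le C$. By Proposition \ref{expansion} and \eqref{key1},
\[
\E|U(\mu_N)-U(\bn)|\le C\sum_{j\ge0}\min\big(L_j2^{j/2}n^{-1/2},\,2^{-j\alpha}\big).
\]
If $\alpha<1$, the exponent $\frac12-\frac{\alpha^2}{1+\alpha}$ is positive. The bound on the first entry of the minimum then increases geometrically in $j$, and the second entry decreases geometrically. They cross at $2^j=n^{(1+\alpha)/(1+3\alpha)}$, where both are of order $n^{-\gamma(\alpha)}$.

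If $\alpha=1$, the sum is at most $C\sum_j\min(n^{-1/2},2^{-j})\le Cn^{-1/2}\log(2+n)$.

If $U\in C^{2,\omega}$, the Dini condition gives
\begin{equation}\label{dini}
\sum_{j\ge0}2^{j/2}L_j\le C\sum_{j\ge0}\omega(2^{-j/2})<\infty ,
\end{equation}
which proves the last case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
\textbf{FIRST STEP}\quad We extend \textbf{D2} and \textbf{D3} to more test functions. For every $k$ and every bounded measurable $f$ on $E^k$,
\begin{equation}\label{setwise}
\bar\lambda_N^{\otimes k}(f)\to\mu^{\otimes k}(f).
\end{equation}
For $k=1$ this is \textbf{D2}. By induction, $f_N(x)=\bar\lambda_N^{\otimes(k-1)}(f(x,\cdot))$ converges boundedly and pointwise to $f_\infty(x)=\mu^{\otimes(k-1)}(f(x,\cdot))$. For each $N_0$, \textbf{D2} gives
\[
\limsup_N\bar\lambda_N(|f_N-f_\infty|)\le\mu\Big(\sup_{N\ge N_0}|f_N-f_\infty|\Big).
\]
The right-hand side tends to $0$ as $N_0\to\infty$, and \eqref{setwise} follows.

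Next, \textbf{D3} holds for all bounded measurable $f,g$. Indeed, approximate them in $L^1(\mu)$ by continuous functions $\tilde f,\tilde g$ with the same uniform bounds. The left-hand side of \textbf{D3} changes in $L^1$ by at most $C\bar\lambda_N(|f-\tilde f|+|g-\tilde g|)$. By \textbf{D2}, this converges to $C\mu(|f-\tilde f|+|g-\tilde g|)$, which also bounds the change in the right-hand side.

Taking $g=1$, we see that $\bn(f)\to\mu(f)$ in probability. In particular
\[
\frac1N\sum_{i=1}^N\big(\nu_i(\phi^2)-\nu_i(\phi)^2\big)\to\mu(\phi^2)-\eta(\phi\otimes\phi)\quad\text{in probability}.
\]
By the linear theorem, only \eqref{linearization} remains to be proved.

\textbf{SECOND STEP}\quad For a functional $F$, let
\[
R_N(F)=\sqrt N\Big(F(\mu_N)-F(\bn)-(\mu_N-\bn)(F'(\mu))\Big).
\]
By Proposition \ref{expansion}, $R_N(U)=\sum_jR_N(P_{h_j})$. By \eqref{key1} and \eqref{lin},
\[
\E|R_N(P_{h_j})|\le L_j\big(2^{1+j/2}\sqrt{1+H}+1\big),
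\]
and this is summable by \eqref{dini}. It is therefore enough to show that $\E|R_N(P_h)|\to0$ for a fixed symmetric kernel $h$ of $k$ variables. By homogeneity we may assume $|h|\le\frac12$.

\textbf{THIRD STEP}\quad Take a refining sequence of finite partitions of $E$ that generates the Borel $\sigma$-algebra. Let $h^{(q)}$ be the $\mu^{\otimes k}$-average of $h$ on products of cells of the $q$-th partition, set to zero on null products. Then $e_q=h-h^{(q)}$ is symmetric and $|e_q|\le1$. By martingale convergence, $\varepsilon_q:=\mu^{\otimes k}(e_q^2)\to0$.

The functional $P_{h^{(q)}}$ is an ordinary polynomial in the masses of finitely many cells. Let $|\cdot|_q$ denote the Euclidean norm of the vector of these masses. Taylor's formula gives
\[
|R_N(P_{h^{(q)}})|\le C_q\sqrt N\,|\mu_N-\bn|_q\big(|\mu_N-\bn|_q+|\bn-\mu|_q\big).
\]
This tends to $0$ in $L^1$, by \eqref{lin}, the first step and the Cauchy--Schwarz inequality.

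For $e_q$, we combine \eqref{key2}, \eqref{lin}, \eqref{setwise} and the bound $\mu(P'_{e_q}(\mu)^2)\le k^2\varepsilon_q$. We obtain
\[
\limsup_N\E|R_N(P_h)|\le2k^{3/2}\sqrt{1+H}\left(\frac{kH+e^M\varepsilon_q}{M}\right)^{1/2}+k\sqrt{\varepsilon_q}.
\]
Letting $q\to\infty$ and then $M\to\infty$ completes the proof.
\end{proof}

\subsection{The Counterexample}

The sequence is built in stages. In the first half of a stage, the experimenter finds the pattern of signs that is best correlated with the noise. In the second half, this pattern is written into the design, where the functional can read it.

\begin{proof}[Proof of Theorem \ref{sharp}]
\textbf{FIRST STEP}\quad We fix the parameters. Let $p=1+\alpha$ and $N_0=0$. For $r\ge1$ and a power of two $k_r\ge2$, put
\[
\theta_r=\epsilon2^{-r},\qquad t_r=\frac{\epsilon}{512}\,k_r^{-\alpha/p},\qquad n_r=\big\lceil k_r^{1+2\alpha/p}\big\rceil,\qquad N_r=N_{r-1}+2n_r .
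\]
Choose $k_r$ inductively so large that $t_r<\theta_r/8$ and $N_{r-1}/n_r\le t_r/r$. We often omit the index $r$.

Divide $[0,1]$ into $k$ equal intervals $B_1,\dots,B_k$. Let $\psi_l$ be $1$ on the left half of $B_l$, $-1$ on its right half, and $0$ elsewhere. Let $\psi_0$ be $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1]$. For a signed measure $m(da,dy)$ on $E$, define
\[
v(m)=\Big(\int\psi_l(a)\,m(da,dy)\Big)_{0\le l\le k},\qquad z(m)=\Big(\int y\,1_{B_l}(a)\,m(da,dy)\Big)_{1\le l\le k}.
\]
Then $|v(m)|_1\le2\|m\|$ and $|z(m)|_1\le\|m\|$, where $|\cdot|_s$ is the $\ell^s$ norm.

Among the sets $\mathcal C\subset\{-1,1\}^k$ with $\mathcal C=-\mathcal C$ whose distinct elements differ in at least $k/64$ places, take a maximal one. By maximality, every sign vector differs from some element of $\mathcal C$ in fewer than $k/64$ places. For $c\in\mathcal C$, set
\[
q_c=1+\theta\psi_0+\frac\epsilon2\sum_{l=1}^kc_l\psi_l,\qquad v_c=\Big(\frac\theta2,\frac{\epsilon c_1}{4k},\dots,\frac{\epsilon c_k}{4k}\Big).
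\]
The function $q_c$ is a probability density with values in $[1-\epsilon,1+\epsilon]$. For $c\ne c'$,
\[
|v_c-v_{c'}|_p\ge\Big(\frac k{64}\Big)^{1/p}\frac{\epsilon}{2k}\ge4t .
\]

\textbf{SECOND STEP}\quad We define the functional. Let $\chi$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Let $\tau$ be smooth and odd, equal to $1$ on $[1,\infty)$. Consider $f(v,w)=\chi(|v|_p^p)\tau(w)$ on $\mathbb R^{k+1}\times\mathbb R$.

Its gradient is bounded in $\ell^\infty$ and is $\alpha$-H\"older from $\ell^1$ to $\ell^\infty$, with constants independent of $k$. Indeed, the gradient vanishes for $|v|_p\ge1$. On $\{|v|_p\le2\}$ the function $|v|_p^p$ is $4$-Lipschitz, and its partial derivatives $p|v_l|^\alpha\mathrm{sgn}(v_l)$ are bounded and $\alpha$-H\"older. Put
\[
U_{r,c}(m)=t^p\,f\Big(\frac{v(m)-v_c}{t},\frac{c\cdot z(m)}{t}\Big),\qquad U=\sum_{r\ge1}\sum_{c\in\mathcal C_r}U_{r,c}.
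\]
By scaling, $|U'_{r,c}|\le Ct_r^\alpha$, and $U'_{r,c}$ is $\alpha$-H\"older with a constant independent of $r$ and $c$.

Both $U_{r,c}$ and its derivative vanish outside $\{m:|v(m)-v_c|_p\le t\}$. These sets are pairwise disjoint. For equal $r$ this follows from the first step. For different $r$ it follows because the set forces $m(\psi_0)\in(3\theta_r/8,5\theta_r/8)$.

Since $\sum_rt_r^\alpha<\infty$, we may differentiate $U$ term by term. At most two terms contribute to $U'(m)-U'(m')$, so $U\in C^{1,\alpha}$. Clearly $U(\mu)=0$ and $U'(\mu)=0$. If $m\to\mu$ weakly, then $m(\psi_0)\to0$, so only terms with $r\to\infty$ can be active. Hence $\sup_x|U'(m,x)|\to0$.

\textbf{THIRD STEP}\quad We define the sequence. Let $(\varsigma_r)$ be independent fair signs, included in $\F_0$. Each $Y_i$ is a fresh fair sign. Stage $r$ consists of the indices $N_{r-1}<i\le N_r$.

In its first half, the $n$ variables $A_i$ are fresh and uniform. Let $\zeta$ be the value of $z$ at the empirical measure of these $n$ observations. Let $c^*$ maximize $c\cdot\zeta$ over $\mathcal C$, with a fixed rule for ties, and put $\hat c=\varsigma_rc^*\in\mathcal C$. In the second half, each $A_i$ is drawn from the density $q_{\hat c}$.

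We have $\KL(\nu_i\|\mu)\le\epsilon^2$, which gives \textbf{D1}. Since $\E\hat c=0$, we have $\|\lambda_i-\mu\|\le\theta_r$ in stage $r$, which gives \textbf{D2}. Since $k_r\to\infty$ and $\theta_r\to0$, the measures $\nu_i$ converge weakly to $\mu$ along every path, which gives \textbf{D3}. Finally $z(\nu_i)=0$ at every scale and $\tau(0)=0$, so $U(\bn)=0$ for all $N$. This proves the first two assertions.

\textbf{FOURTH STEP}\quad We evaluate $U(\mu_{N_r})$. Let $\hat\mu$ be the empirical measure of stage $r$, so that $\|\mu_{N_r}-\hat\mu\|\le N_{r-1}/n_r=o(t)$. Note also that $n^{-1/2}=o(t)$ and $k/n\to0$.

The vector $v_{\hat c}$ is the value of $v$ at the average of the $\nu_i$ over the stage. By \eqref{lin}, the coordinates of $v(\hat\mu)-v_{\hat c}$ have second moments at most $1/(nk)$ for $l\ge1$, and at most $1/n$ for $l=0$. As $t^p$ is of order $k^{1-p}$,
\[
\E|v(\hat\mu)-v_{\hat c}|_p^p\le(k/n)^{p/2}k^{1-p}+n^{-p/2}=o(t^p).
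\]
Thus the factor $\chi$ in $U_{r,\hat c}(\mu_{N_r})$ equals $1$ with probability tending to one.

Next, $\E\zeta_l^2=1/(nk)$, and $\E\zeta_l^4\le4/(nk)^2$ because $k\le n$. H\"older's inequality gives $\E|\zeta_l|\ge\frac12(nk)^{-1/2}$. Comparing $c^*$ with an element of $\mathcal C$ close to the sign vector of $\zeta$, we get
\[
c^*\cdot\zeta\ge|\zeta|_1-2\sqrt{k/64}\,|\zeta|_2,\qquad\text{hence}\qquad\E[c^*\cdot\zeta]\ge\frac14\sqrt{k/n}.
\]
Changing one observation changes $\max_cc\cdot\zeta$ by at most $2/n$, so its variance is $O(1/n)$ by the Efron--Stein inequality. The contribution of the second half of the stage to $\hat c\cdot z(\hat\mu)$ is centered, with variance $O(1/n)$. Since $\frac18\sqrt{k/n}\ge2t$, we conclude that
\[
\varsigma_r\,\hat c\cdot z(\mu_{N_r})\ge\frac18\sqrt{k/n}-o_{\mathbb P}(t)\ge t
\]
with probability tending to one.

On the intersection of these two events, $U(\mu_{N_r})=\varsigma_rt_r^p$. Finally, $N_r\sim2k_r^{(1+3\alpha)/(1+\alpha)}$ and $t_r^p=(\epsilon/512)^pk_r^{-\alpha}$. Therefore $N_r^{\gamma(\alpha)}t_r^p$ converges to $b=2^{\gamma(\alpha)}(\epsilon/512)^p$, which proves the third assertion.
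\end{proof}

\end{document}
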